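\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Js}{\mathcal{J}_{\rm S}}
\newcommand{\Cs}{C_{\rm S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\begin{frontmatter}
\title{Consistent Layer Separation for Partial Differential Equations\\ Is Exponentially Stiff or Needs Quadratically Many Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Layer separation trains a physics-informed neural network through a loss in which auxiliary variables decouple the layers. This loss is meant to bound the PDE residual (consistency) and to be free of exploding gradients. We prove that the two aims conflict, whatever auxiliary variables and penalties are chosen, unless the auxiliary memory at a collocation point is comparable to the size of the whole network. Consider a sine network of depth $L$ and width $M$, with $\log M\ll L\ll M$ and Gaussian weights of variance $g^2/M$, where $1/2<g\le1$. Its own loss is polynomially stable. Nevertheless, every consistent separated loss with $o(LM^2)$ bits of memory rises from zero to order one under parameter changes of size $(2g)^{-L}e^{o(L)}$. Spectral-norm weights attain this rate. We also construct a consistent model with one auxiliary $M\times M$ matrix per layer that is polynomially stable whenever the Jacobians of the network are polynomially bounded. The lower bound rests on an isoperimetric fact: among sets of matrices of given Gaussian measure, operator-norm balls have the slowest growing products.
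\end{abstract}
\end{frontmatter}

\section{Introduction}
Partial differential equations (PDEs) in many variables are out of reach of grid-based methods, and neural networks have become a common substitute. In a physics-informed neural network (PINN) \cite{Raissi} with the boundary conditions built into the ansatz, the parameters $\theta$ are found from
\begin{equation}\label{eq:pinn}
\min_\theta\ \frac1N\sum_{i=1}^N|\Phi(\theta;x_i)-y_i|^2 .
\end{equation}
Here $\Phi(\theta;x)$ is the differential operator applied to the ansatz at $x$, and $y_i$ is the source term at $x_i$. For deep networks this problem is non-convex, and its gradients may vanish or explode.

Auxiliary variable methods \cite{CW,Taylor} treat the output of each layer as an independent unknown and penalize the mismatch between adjacent layers. Liu, Gu and Ng \cite{LGN} observed that a small penalized loss need not mean a small original loss, and repaired this with self-adaptive penalty weights; see also \cite{LNG}. Liu and Gu \cite{LG} developed the idea into the layer separation (LySep) model for second-order PDEs. For three-layer networks they proved that the separated loss $\Js$, with auxiliary variables $z$, is consistent with the PINN loss $\J$:
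\begin{equation}\label{eq:cons}
\J(\theta)\le \Cs\,\Js(\theta,z)\quad\text{for all }\theta,z,\qquad\qquad \min_z\Js(\theta,z)\le\J(\theta).
\end{equation}
A main motivation of their model is to avoid vanishing and exploding gradients in deep networks.

The weights that secure \eqref{eq:cons} are products of norms of weight matrices, so they grow exponentially with the depth. The actual Jacobians between layers are often far smaller than these products \cite{WM}. One may therefore hope that sharper estimates, adjoint variables or non-quadratic penalties give a consistent loss that is as stable as the PINN loss itself.

In this work we determine when this is possible. The \emph{stable radius} of a loss is the distance by which $\theta$ can move, with $z$ fixed, before the loss rises from $0$ to $1$. Let the network have depth $L$ and width $M$, with $\log M\ll L\ll M$, and Gaussian parameters of variance $g^2/M$, where $1/2<g\le1$. With high probability, the stable radius of the PINN loss is at least a negative power of $M$. We prove the following.
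\begin{itemize}
\item Every consistent separated loss that uses $o(LM^2)$ bits at a collocation point has stable radius at most $(2g)^{-L}e^{o(L)}$. In an $M$-dimensional family of first-layer perturbations, all but $o(M)$ directions are this stiff (Theorem \ref{thm:main}).
\item Replacing Frobenius norms by spectral norms attains this radius. So no design with subquadratic memory improves on the exponential rate of the product of spectral norms (Theorem \ref{thm:upper}).
\item One auxiliary $M\times M$ matrix per layer gives a consistent model with polynomial stable radius (Theorem \ref{thm:upper}).
\end{itemize}
To our knowledge, no lower bound valid for all layer separation models was known before.

The reason for the obstruction is as follows. A separated loss cannot distinguish the given network from one assembled out of other layers that fit the same auxiliary variables. We show that one such network has an exponentially large Hessian, and consistency then forces the loss to guard against it.

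Several ingredients are borrowed. The exchange of layers is the rectangle argument of communication complexity \cite{KN}, whose smooth version goes back to Abelson \cite{Abelson}. Describing matrix products by convex bodies goes back to Rota and Strang \cite{RS}. Our isoperimetric inequality is proved by Steiner symmetrization. Closely related inequalities for operator norms and their unit balls appear in \cite{CFPP,PP,HLPRY}, and we do not claim that method as new. The auxiliary matrices are contraction metrics in the sense of \cite{LS}; related matrix certificates for Lipschitz constants are used in \cite{Fazlyab}.

The paper is organized as follows. Section \ref{sec:lower} defines separated losses and states the lower bound. Section \ref{sec:upper} constructs the two models. Section \ref{sec:conclusion} discusses the scope of the results. The proofs are given in the appendices.

\section{Lower Bounds for Layer Separation Models}\label{sec:lower}
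We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm of all entries of an array, and $*$ for the entrywise product. The constants $c,c_0,c_1$ are absolute, and $C_\delta$ depends only on $\delta\in(0,1)$. The values of $c$ and $C_\delta$ may change from line to line.

\subsection{Fully Connected Neural Network}
Let $\sigma=\sin$, as in the experiments of \cite{LG}. Let $5\le L\le M$ and $d\le M$. The network $\phi:\R^d\to\R$ of depth $L$ and width $M$ is
\[
a_1=W_1x+b_1,\qquad a_l=W_l\sigma(a_{l-1})+b_l\quad(2\le l\le L),\qquad \phi(x;\theta)=a_L .
\]
We set $\theta_l=(W_l,b_l)$ and $D_l=\diag\sigma'(a_l)$, and let $\Theta=\{\theta:\|W_l\|\le4,\ |b_l|\le M\text{ for all }l\}$.

Probabilities refer to the initialization in which all entries of all $W_l$ and $b_l$ are independent $N(0,g^2/M)$ variables, with $1/2\le g\le1$. The gain $g=1$ preserves variances. The gain $g=1/\sqrt3$ matches the variance of the uniform initialization in \cite{LG}. In both cases $2g>1$.

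\subsection{PINN Model for Second-Order Equations}
Fix a collocation point $x$ with $|x|\le2$, counting time as a coordinate. Consider
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\operatorname{tr}\big(A\nabla^2\phi(x;\theta)\big)+A_1\cdot\nabla\phi(x;\theta)+A_0\phi(x;\theta),\qquad \J(\theta;y)=|\Phi(\theta)-y|^2,
\end{equation}
where $A\neq0$ is symmetric. We normalize $\|A\|=1$. By the product rule, the elliptic, parabolic and hyperbolic models of \cite{LG} have this form at every interior point.

Fix a unit vector $\xi$ with $|\xi^\top A\xi|=1$. For $e\in\R^M$, let $E_e$ be the parameter perturbation
\[
W_1\mapsto W_1+e\xi^\top,\qquad b_1\mapsto b_1-(\xi\cdot x)e .
\]
It changes the derivative of $a_1$ at $x$ but not its value, and $|E_e|\le3|e|$. Let $H(\theta)$ be the Hessian of the map from $a_1$ to the output, taken at $a_1=W_1x+b_1$. Then $\nabla^2\phi=W_1^\top HW_1$, so $\Phi(\theta+tE_e)$ is exactly quadratic in $t$, with leading coefficient $\pm e^\top H(\theta)e$. Taking a second difference gives, for every $y$,
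\begin{equation}\label{eq:second}
\max_{s\in\{0,\pm t\}}|\Phi(\theta+sE_e)-y|\ \ge\ \tfrac12t^2\,|e^\top H(\theta)e| .
\end{equation}

\subsection{Layer Separation with Auxiliary Variables}
We do not prescribe what the auxiliary variables represent. We only require that each inner layer enter the loss through a limited list of numbers $m_l$, computed from that layer and from $z$.

\begin{defn}\label{def}
Let $\Z\subset\R^{n_0}$, $n\ge LM$ and $\Lambda\ge4M$. A loss $\Js(\theta,z;y)\ge0$ is \emph{$(n,\Lambda)$-separated} on $\Z$ if there are Borel maps $m_l(\theta_l,z)\in\R^{n_l}$, $2\le l\le L-1$, with $n_0+\sum_ln_l\le n$, for which the following holds. For all $y$, all $z,z'\in\Z$, and all $\theta,\theta'\in\Theta$ with the same first and last layers,
\begin{gather}
|z|\le\Lambda,\qquad |m_l(\theta_l,z)|\le\Lambda,\qquad |m_l(\theta_l,z)-m_l(\theta_l,z')|\le\Lambda|z-z'|,\notag\\
\big|\Js(\theta,z;y)^{1/2}-\Js(\theta',z;y)^{1/2}\big|\le\Lambda\sum_{l=2}^{L-1}|m_l(\theta_l,z)-m_l(\theta_l',z)|.\label{eq:sep}
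\end{gather}
The loss is \emph{consistent} with constant $\Cs\ge1$ if $\J(\theta;y)\le\Cs\Js(\theta,z;y)$ for all $\theta$, $y$ and $z\in\Z$.
\end{defn}

Only $\log\Lambda$ enters our bounds. It plays the role of the number of digits, so $n\log\Lambda$ measures the memory.

For models of the type in \cite{LG,LGN}, let $m_l$ consist of the constraint residuals of layer $l$ and the norm of $W_l$. Let $\Z$ be a ball of radius polynomial in $M$. Penalty weights built from products of $O(L)$ norms then give
\begin{equation}\label{eq:LGsize}
n=O(LMd),\qquad \log\Lambda=O(L\log M).
\end{equation}
The definition also allows adjoint variables, higher derivatives, sketches, non-quadratic penalties and coupling between distant layers. We work at one collocation point because the models in \cite{LG,LGN} are averages of pointwise losses, each of which is consistent. A lower bound for one term applies to the average with a factor $1/N$.

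The \emph{stable radius} $t^*(\theta)$ is the supremum of all $t\le1$ for which some $z\in\Z$ satisfies
\[
\Js(\theta+\Delta,z;\Phi(\theta))\le1\qquad\text{for all }|\Delta|\le t .
\]
If there is no such $t$, we set $t^*(\theta)=0$. Our main result bounds this radius for every choice of $z$.

\begin{thm}\label{thm:main}
Let $\Js$ be $(n,\Lambda)$-separated on $\Z$ and consistent with constant $\Cs$. For $\delta\in(0,1)$ and $1\le k\le M$, put
\begin{equation}\label{eq:tk}
t_k=\Cs^{1/4}M^{c_0}\,(2g)^{-L}\exp\Big(\delta L+C_\delta\frac{n\log\Lambda}{Mk}\Big).
\end{equation}
With probability at least $1-C_\delta L/M$, the following holds for all $k$, all $z\in\Z$ and all $y$. Every $k$-dimensional subspace of $\R^M$ contains a unit vector $e$ such that
\begin{equation}\label{eq:main}
\max_{s\in\{0,\pm t\}}\Js(\theta+sE_e,z;y)\ \ge\ 9\,(t/t_k)^4\qquad\text{for all }t_k\le t\le1 .
\end{equation}
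In particular, $t^*(\theta)\le3t_M$.
\end{thm}

\begin{cor}\label{cor:memory}
Fix $g>1/2$ and $a>0$. There are $C,\kappa>0$, depending only on $g$ and $a$, with the following property. Suppose that $C\log M\le L\le M/C$, that $\Cs\le M^a$, and that $t^*(\theta)\ge M^{-a}$ with probability at least $1/2$. Then $n\log\Lambda\ge\kappa LM^2$.
\end{cor}

The next corollary concerns alternating direction algorithms, which update one layer while $z$ is fixed.

\begin{cor}\label{cor:frozen}
On the event of Theorem \ref{thm:main}, suppose that $t_k\le1$. Suppose also that $f(e)=\Js(\theta+E_e,z;y)$ is a quadratic polynomial with $f(0)\le1$. Then all but $k-1$ eigenvalues of $\nabla^2f$ are at least $8/t_k^2$. Hence gradient descent on $f$ is unstable for learning rates above $t_k^2/4$. Moreover, every update $e$ with $f(e)\le1$, including exact minimization, moves by at most $t_k$ in the span of the corresponding eigenvectors.
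\end{cor}

For a model of size \eqref{eq:LGsize}, we may take $k=\lceil C_\delta Ld\log M\rceil$, provided this is at most $M$. Then $t_k\le\Cs^{1/4}M^{c_0}(2g)^{-L}e^{2\delta L}$. The bound \eqref{eq:tk} can also be read in the other direction: a model of this size with polynomial stable radius must have an exponentially large consistency constant.

\subsection{Products of Matrices and Exchange of Layers}
Theorem \ref{thm:main} follows from two results that do not mention a loss function. Let $\mu$ be the law of an $M\times M$ matrix with independent $N(0,g^2/M)$ entries. Let $B$ be the unit ball of $\R^M$, and let $\vr(K)=(\vol K/\vol B)^{1/M}$ be the volume radius of a set $K$.

\begin{thm}\label{thm:iso}
For origin-symmetric convex bodies $K,K'\subset\R^M$,
\begin{equation}\label{eq:iso}
\mu\{W:WK\subset K'\}\le\mu\{W:\|W\|\le\vr(K')/\vr(K)\}.
\end{equation}
Consequently, if compact sets $\W_l$ satisfy $\mu(\W_l)\ge\mu\{\|W\|\le r_l\}$ with $r_l>0$, then
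\begin{equation}\label{eq:jsr}
\max_{W_l\in\W_l}\|W_j\cdots W_1\|\ge r_1\cdots r_j .
\end{equation}
Equality holds when the $\W_l$ are the balls $\{\|W\|\le r_l\}$.
\end{thm}

A Gaussian matrix stretches a typical vector by about $g$, while its norm is about $2g$. An operator-norm ball of radius noticeably below $2g$ has measure $e^{-\Omega(M^2)}$. So \eqref{eq:jsr} says that $o(M^2)$ bits per layer cannot exclude growth at a rate close to $2g$.

Growth of a product is not enough for Theorem \ref{thm:main}, because a few adjoint variables can certify all first-order effects on $\Phi$. The next theorem shows that second-order effects cannot be certified in this way. It assumes no regularity, so it also applies to arbitrary finite-precision implementations.

\begin{thm}\label{thm:swap}
Let $Z$ and $\mathcal M_2,\dots,\mathcal M_{L-1}$ be finite sets whose cardinalities have product at most $e^{\I}$, where $\I\ge LM\log M$. Let $\hat m_l(\theta_l,\zeta)\in\mathcal M_l$ be Borel maps, for $\zeta\in Z$. With probability at least $1-C_\delta L/M$, we have $\|W_l\|\le3$ and $|b_l|\le2$ for all $l$, and the following holds. Let $\zeta\in Z$, and let $V\subset\R^M$ be a subspace of dimension $k$ such that
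\[
R:=(2g)^L\exp\Big(-\delta L-C_\delta\frac{\I}{Mk}\Big)\ge1 .
\]
Then there are a unit vector $e\in V$ and parameters $\theta'\in\Theta$, with the same first and last layers as $\theta$, such that
\[
\hat m_l(\theta'_l,\zeta)=\hat m_l(\theta_l,\zeta)\quad(2\le l\le L-1),\qquad |e^\top H(\theta')e|\ge M^{-c}R^2 .
\]
\end{thm}

The proofs for this section are in \ref{app:lower}.

\section{Layer Separation Models Attaining the Bounds}\label{sec:upper}
In this section we assume that $\chi:=1+|A_1|+|A_0|\le M$.

\subsection{Model with Spectral Weights}
The auxiliary variables are triples $X_l=(a_l,G_l,q_l)$ for $1\le l\le L$. They stand for the pre-activation of layer $l$, its Jacobian in $x$, and its image under $\operatorname{tr}(A\nabla^2\,\cdot)$. Propagating this triple is taken from \cite{DOF}. With $G_i$ denoting the $i$-th row of $G$, define
\[
\sigma[X]=\Big(\sigma(a),\ \diag(\sigma'(a))G,\ \sigma'(a)*q+\sigma''(a)*(G_iAG_i^\top)_i\Big).
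\]
The constraint residuals and the readout are
\begin{gather*}
\rho_1=|X_1-(W_1x+b_1,W_1,0)|,\qquad \rho_l=|X_l-W_l\sigma[X_{l-1}]-(b_l,0,0)|\quad(l\ge2),\\
\hat\Phi=q_L+G_LA_1+A_0a_L .
\end{gather*}
By the chain rule, the triples $X_l^*$ that make every $\rho_l$ zero give $\hat\Phi=\Phi(\theta)$. We call them the exact triples. Put
\[
p=1+\max_l|X_l|,\qquad \tau_l=\prod_{j>l}\max\{1,\|W_j\|\},\qquad \varepsilon_\tau=\sum_l\tau_l\rho_l .
\]
The first model is
\begin{equation}\label{eq:J1}
\Js^{(1)}=|\hat\Phi-y|^2+B_1^2,\qquad B_1=7\chi L^3p^2(\varepsilon_\tau+\varepsilon_\tau^2).
\end{equation}

\subsection{Model with Matrix-Valued Auxiliary Variables}
We now add symmetric matrices $S_l\succeq I$ to the auxiliary variables, where $S_L$ is a scalar. Each $S_l$ defines a norm on layer $l$, and the model checks, layer by layer, that the linearized network barely expands these norms. With $D_l$ evaluated at the auxiliary $a_l$, put
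\begin{gather*}
\bar p=1+\max_l\big(|X_l|+\|S_l\|+\|W_l\|\big),\qquad \varepsilon=\sum_l\rho_l,\qquad B_2=2^{14}\chi L^2\bar p^{\,7}\varepsilon,\\
\nu=(2B_2/\chi-1)_++\sum_{l\ge2}\big(L\|S_lW_lD_{l-1}S_{l-1}^{-1}\|-L-1\big)_+ .
\end{gather*}
The second model is
\begin{equation}\label{eq:J2}
\Js^{(2)}=|\hat\Phi-y|^2+(B_2+\nu B_1)^2 .
\end{equation}
Each $\rho_l$ and each matrix norm in $\nu$ involves one layer and two adjacent sets of auxiliary variables. The exponentially weighted term $B_1$ acts only when $\nu>0$.

\begin{thm}\label{thm:cons}
Both models satisfy \eqref{eq:cons} with $\Cs=2$. On any ball $\Z$ of radius polynomial in $M$ (intersected with $\{S_l\succeq I\}$ for the second model), they are $(n,\Lambda)$-separated with $\log\Lambda=O(L+\log M)$. The size is $n=O(LMd)$ for $\Js^{(1)}$ and $n=O(LM^2)$ for $\Js^{(2)}$.
\end{thm}

Let $T_{l,j}=W_lD_{l-1}\cdots W_{j+1}D_j$, with $T_{l,l}=I$. Let $\Gamma(\theta)$ be the maximum of $2$ and all the numbers $\|W_l\|$, $|X_l^*|$ and $\|T_{l,j}\|$, evaluated at the exact triples.

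\begin{thm}\label{thm:upper}
(i) For every $\theta$ there is $z$ such that, for all $y$ and all $|\Delta|\le(L\Gamma)^{-c_1}$,
\[
\Js^{(2)}(\theta+\Delta,z;y)\le\J(\theta;y)+\chi^2(L\Gamma)^{c_1}|\Delta|^2 .
\]
(ii) With probability at least $1-C_\delta L/M$, we have $\Gamma\le M^c$, and the $z$ in (i) satisfies $|z|\le M^c$. On this event, with $\tau=(2g)^Le^{\delta L}$, the exact triples satisfy
\[
\Js^{(1)}(\theta+\Delta,X^*;y)\le\J(\theta;y)+M^{c}\tau^2|\Delta|^2\qquad\text{for all }y\text{ and all }|\Delta|\le M^{-c}/\tau .
\]
\end{thm}

Since $\J\le2\Js^{(2)}$, the PINN loss itself has polynomial stable radius on this event. The stiffness in Theorem \ref{thm:main} is therefore caused by the separation. Table \ref{tab} summarizes the results. The proofs for this section are in \ref{app:upper}.

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\toprule
Loss & Size & Stable radius\\
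\midrule
Any consistent separated loss & $n\log\Lambda=o(LM^2)$ & at most $(2g)^{-L}e^{o(L)}$\\
Spectral weights, $\Js^{(1)}$ & $n=O(LMd)$ & at least $(2g)^{-L}e^{-o(L)}$\\
Auxiliary matrices, $\Js^{(2)}$ & $n=O(LM^2)$ & at least $M^{-c}$\\
PINN loss, $\J$ & not separated & at least $M^{-c}$\\
\bottomrule
\end{tabular}
\caption{\em Stable radii, with high probability, for $\log M\ll L\ll M$ and polynomial $\Cs$. The second row falls under the first when $dL=o(M)$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}
At Gaussian initialization with gain $1/2<g\le1$, a deep layer separation model cannot be consistent, polynomially stable and of subquadratic size at the same time. With subquadratic size, the best possible rate is that of the product of spectral norms. With one auxiliary matrix per layer, the exponential factor disappears. The necessary and the sufficient number of auxiliary variables agree up to the factor $\log\Lambda$.

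The lower bound is asymptotic in the depth, so it does not conflict with the three-layer experiments of \cite{LG}. It describes the loss at initialization. It does not bound the running time of every optimizer, and we prove no convergence result for the new models. Uniform and orthogonal initializations are not covered, since the proof uses the Gaussian law. Finally, the proof uses that \eqref{eq:cons} holds for all parameters at each collocation point. Consistency that holds only along the training path, only with high probability over fresh random probes, or only after pooling many points may be cheaper. These are natural directions for further work.

\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}
\section{The proofs of the results in Section \ref{sec:lower}}\label{app:lower}
We may assume that $M$ is large in terms of $\delta$, since otherwise the probability bounds are empty. We use the following classical facts.
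\begin{itemize}
\item Suitable successive Steiner symmetrals of a convex body converge to the centered ball of the same volume. For an origin-symmetric convex body $K$ in a Euclidean space, $\vol K\cdot\vol K^\circ$ is at most the squared volume of the unit ball (Blaschke--Santal\'o). See \cite{Schneider}.
\item Gaussian measures are log-concave \cite{Prekopa}. If $f$ is $1$-Lipschitz in the Frobenius norm, then $\mu\{f\le\operatorname{median}(f)-t\}\le e^{-Mt^2/2g^2}$. Also $\mu\{\|W\|>2g+t\}\le e^{-Mt^2/2g^2}$. See \cite{DS}.
\item Under $\mu$, the singular values of $W/g$ converge in probability to the quarter-circle law on $[0,2]$ \cite{MP}.
\item The unit ball of $\R^j$ has volume at most $\min\{6,(2\pi e/j)^{j/2}\}$.
\end{itemize}

\subsection{The proof of Theorem \ref{thm:iso}}
Write $\mathcal T(K,K')=\{W:WK\subset K'\}$. Let $u$ be a unit vector, and let $K''$ be the Steiner symmetral of $K'$ in the direction $u$. We claim that $\mu(\mathcal T(K,K'))\le\mu(\mathcal T(K,K''))$.

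Write $W=W^\perp+uw^\top$, where $W^\perp=(I-uu^\top)W$. Under $\mu$, the vector $w$ is a centered Gaussian independent of $W^\perp$. For fixed $W^\perp$, the set $F=\{w:W\in\mathcal T(K,K')\}$ is compact and convex. If $w,w'\in F$ and $v\in K$, then $K'$ contains $W^\perp v+(w\cdot v)u$ and $W^\perp v+(w'\cdot v)u$. Hence $K''$ contains $W^\perp v+\frac12((w-w')\cdot v)u$. So the corresponding fiber of $\mathcal T(K,K'')$ contains $\frac12(F-F)$. By log-concavity and symmetry, this set has Gaussian measure at least that of $F$. Integrating over $W^\perp$ proves the claim.

Iterating the claim gives $\mu(\mathcal T(K,K'))\le\mu(\mathcal T(K,rB))$ for every $r>\vr(K')$. Now $WK\subset rB$ holds exactly when $W^\top(r^{-1}B)\subset K^\circ$, and $\mu$ is invariant under transposition. Symmetrizing $K^\circ$ in the same way gives the bound $\mu\{\|W\|\le rr'\}$ for every $r'>\vr(K^\circ)$. Since $\vr(K^\circ)\le1/\vr(K)$, we obtain \eqref{eq:iso}.

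For \eqref{eq:jsr}, put $K_0=B$ and $K_l=\conv(\W_lK_{l-1})$. These are symmetric convex bodies, because $\W_l$ contains invertible matrices. By \eqref{eq:iso}, $\vr(K_l)\ge r_l\vr(K_{l-1})$. Finally, $K_j$ lies in the ball whose radius is the left side of \eqref{eq:jsr}. The equality case is clear. \qed

\begin{lem}\label{lem:tail}
If $\mu\{\|W\|\le r\}\ge e^{-\kappa M^2}$, then $r\ge2g\exp(-\delta/2-C_\delta\kappa)$.
\end{lem}
\begin{proof}
By scaling, take $g=1$. We may assume that $r<r_0:=2e^{-\delta/2}$. Let $f(W)$ be the Frobenius distance from $W$ to $\{\|W\|\le r_0\}$. With probability above $1/2$, a fixed positive fraction of the singular values exceed $(r_0+2)/2$. So the median of $f$ is at least $\sqrt{2\kappa_0M}$ for some $\kappa_0=\kappa_0(\delta)>0$. Concentration gives $\mu\{f=0\}\le e^{-\kappa_0M^2}$, and hence $\kappa\ge\kappa_0$.

On the other hand, bounding the density of $\mu$ by its maximum gives
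\[
\mu\{\|W\|\le r\}\le\mu\{|W|\le r\sqrt M\}\le(\sqrt e\,r)^{M^2}.
\]
Thus $r\ge e^{-1/2-\kappa}\ge2\exp(-(1+2/\kappa_0)\kappa)$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:swap}}
Let $h_l=\sigma(a_l)$, and put $\mathsf C=\diag\big(W_L^\top*\sigma''(a_{L-1})\big)$.

\paragraph{Step 1: typical events}
Given the earlier layers, $a_l$ has law $N(0,s_l^2I)$, where $s_l^2=g^2(1+|h_{l-1}|^2)/M$ and $h_0=x$. With probability at least $1-C_\delta L/M$, the following all hold.
\begin{enumerate}
\item[(E1)] $\|W_l\|\le3$ and $|b_l|\le2$ for all $l$, and $\|W_l^{-1}\|\le M^5$ for $2\le l\le L-1$.
\item[(E2)] $|a_l|^2\le2Ms_l^2$ for $2\le l\le L-1$.
\item[(E3)] $D_1\succeq\frac12I$ and $\prod_{l=2}^{L-2}|\det D_l|^{1/M}\ge e^{-\delta L/2}$.
\item[(E4)] $\|\mathsf C^{-1}\|\le M^6$.
\end{enumerate}
The bounds on $\|W_l\|$, $|b_l|$, $|a_l|$ and $D_1$ are Gaussian tail bounds.

For the inverse, $|W_l^{-1}|^2$ is the sum of the inverse squared distances from each row to the span of the others. Each distance is distributed as $|N(0,g^2/M)|$. So all $M$ distances exceed $M^{-4}$ except with probability $O(M^{-5/2})$.

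For the determinants, let $\omega$ be a standard normal variable. Then $\mathbb E\log(1/|\cos s\omega|)\le cs^2$ for $0<s\le2$. Indeed, $-\log\cos t\le t^2$ for $|t|\le1$. For $|t|>1$, the density of $s\omega$ is at most $cs^2e^{-t^2/16}$, and $\log|\cos t|$ is periodic and locally integrable. Since $|h_l|\le\min\{\sqrt M,|a_l|\}$, we have $s_l\le2$ and $\mathbb Es_l^2\le(l+4)/M$. So $-M^{-1}\sum_l\log|\det D_l|$ is nonnegative with mean $O(L^2/M)$, and Markov's inequality applies.

For (E4), each entry of $W_L$ and of $\sin a_{L-1}$ has modulus below $M^{-3}$ with probability $O(M^{-5/2})$, because $s_{L-1}\ge g/\sqrt M$.

\paragraph{Step 2: large sets of exchangeable layers}
Condition on $\theta_1$, $\theta_L$ and $a_2,\dots,a_{L-1}$, and suppose that (E2) holds. The change of variables from $(W_l,b_l)_l$ to $(W_l,a_l)_l$ has unit Jacobian. So $W_2,\dots,W_{L-1}$ are conditionally independent. The conditional density of $W_l$ with respect to $\mu$ is the density of $b_l$ at $a_l-Wh_{l-1}$, divided by the $N(0,s_l^2I)$ density at $a_l$. It is therefore at most
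\[
(1+|h_{l-1}|^2)^{M/2}\exp\big(|a_l|^2/2s_l^2\big)\le(1+M)^{M/2}e^M\le M^M .
\]
For each of the at most $e^{\I}$ tuples $(\zeta,\mathsf m_2,\dots,\mathsf m_{L-1})$, define
\[
\W_l=\big\{W:\ \|W\|\le3,\ \|W^{-1}\|\le M^5,\ \hat m_l\big((W,a_l-Wh_{l-1}),\zeta\big)=\mathsf m_l\big\}.
\]
Call the tuple light if $\prod_l\mu(\W_l)<e^{-\I}M^{-ML-1}$. By a union bound, the conditional probability that $(W_l)_l\in\prod_l\W_l$ for some light tuple is at most $1/M$. Exclude this event. Then, under (E1), for every $\zeta$ the tuple with $\mathsf m_l=\hat m_l(\theta_l,\zeta)$ is not light.

Fix $\zeta$ and this tuple. Replace each $\W_l$ by a compact subset of at least half its measure, and write $\mu(\W_l)=e^{-\kappa_lM^2}$. Then
\begin{equation}\label{eq:kappa}
\sum_l\kappa_l\le3\I/M^2,\qquad \vol\W_l\ge M^{-M^2/2}e^{-\kappa_lM^2},
\end{equation}
where the second bound uses the maximum of the density of $\mu$.

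Every choice of matrices $W_l'\in\W_l$, with biases $a_l-W_l'h_{l-1}$ and the original first and last layers, defines a network $\theta'\in\Theta$. It has the same pre-activations $a_l$ and the same values $\hat m_l$ as $\theta$. Let $\eta$ be the maximum of $|e^\top H(\theta')e|$ over these networks and over unit vectors $e\in V$. We must bound $\eta$ from below.

Let $u_l$ and $v_l$ be the first and second derivatives of $h_l$ in the network $\theta'$ when $a_1$ moves in the direction $e$. Then $u_1=D_1e$, $|v_1|\le1$, and
\[
u_l=D_lW'_lu_{l-1},\qquad v_l=D_lW'_lv_{l-1}+\sigma''(a_l)*(W'_lu_{l-1})*(W'_lu_{l-1}).
\]
By induction, $|v_l|\le9^l$. With $\lambda=D_{L-1}W_L^\top$ and $W=W'_{L-1}$, we have
\begin{equation}\label{eq:hess}
e^\top H(\theta')e=\lambda^\top Wv_{L-2}+u_{L-2}^\top W^\top\mathsf CWu_{L-2}.
\end{equation}

\paragraph{Step 3: growth of the tangent vectors}
Let $U_l$ be the compact symmetric set of all vectors $u_l$ obtained in this way, and let $K_l=\conv U_l$.

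Choose an orthonormal basis $e_1,\dots,e_k$ of $V$ such that the vectors $D_1e_i$ are orthogonal. Under $\mu$, the vectors $WD_1e_i$ are independent. So for some $u=D_1e_i$, the event $Wu\in\W_2u$ has probability at least $e^{-\kappa_2M^2/k}$. By the maximum of the Gaussian density, this probability is at most $(\sqrt e\,\vr(\W_2u)/(g|u|))^M$. Since $g|u|\ge1/4$,
\[
\vr(K_2)\ge\tfrac17|\det D_2|^{1/M}e^{-\kappa_2M/k}.
\]
For $3\le l\le L-3$, every $W\in\W_l$ maps $K_{l-1}$ into $D_l^{-1}K_l$. Theorem \ref{thm:iso} and Lemma \ref{lem:tail} give
\[
\vr(K_l)\ge2g\,e^{-\delta/2-C_\delta\kappa_l}\,|\det D_l|^{1/M}\vr(K_{l-1}).
\]
Let $F_0$ be an $M\times M$ matrix with columns in $U_{L-3}$ and with $|\det F_0|$ maximal. By Cramer's rule, $K_{L-3}\subset F_0[-1,1]^M\subset\sqrt M\,F_0B$. Using (E3) and \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:varrho}
\varrho:=|\det(D_{L-2}F_0)|^{1/M}\ge M^{-c}(2g)^L\exp\Big(-\delta L-C_\delta\frac{\I}{Mk}\Big).
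\end{equation}

\paragraph{Step 4: a large set of Gram matrices}
We give the symmetric matrices the Frobenius inner product. They form a space of dimension $\bar n=M(M+1)/2$. Put
\[
\mathcal F=\{D_{L-2}WF_0:W\in\W_{L-2}\},\qquad \mathcal P=\{FF^\top:F\in\mathcal F\}.
\]
Every $F\in\mathcal F$ has its columns in $U_{L-2}$ and satisfies $|\det F|\ge\varrho^MM^{-5M}$. Also $\vol\mathcal F=\varrho^{M^2}\vol\W_{L-2}$.

The Wishart integration formula \cite[Theorems 2.1.14 and 2.1.15]{Muirhead} states that, for $\psi\ge0$,
\[
\int_{\R^{M\times M}}\psi(FF^\top)\,|\det F|\,dF=\frac{\pi^{M^2/2}}{\pi^{M(M-1)/4}\prod_{i=1}^M\Gamma(i/2)}\int_{\Sigma\succ0}\psi(\Sigma)\prod_{i\le j}d\Sigma_{ij},
\]
where $\Gamma$ here denotes the gamma function. The constant is at most $4^{M^2}$, and $\prod_{i\le j}d\Sigma_{ij}$ is at most the Frobenius volume element. Take $\psi$ to be the indicator of $\mathcal P$. Since $M^2+M=2\bar n$, \eqref{eq:kappa} gives
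\begin{equation}\label{eq:P}
(\vol\mathcal P)^{1/\bar n}\ge M^{-c}\varrho^2e^{-2\kappa_{L-2}} .
\end{equation}

\paragraph{Step 5: a large set of quadratic forms}
Cover $\W_{L-1}$ by $M^{cM^2}$ compact sets, on each of which $W$ varies by at most $M^{-20}$ in Frobenius norm and $W^\top\lambda$ varies by at most $M^{-M}$. This is possible because $|W|\le3\sqrt M$, and $W^\top\lambda$ is a vector of $\R^M$ of norm at most $9$. One piece $\W'\subset\W_{L-1}$ has volume at least $M^{-cM^2}e^{-\kappa_{L-1}M^2}$. Fix $W_0\in\W'$, and put
\[
\mathcal Q=\{W^\top\mathsf CW-W_0^\top\mathsf CW_0:W\in\W'\}.
\]
To estimate its volume, substitute $Y=\mathsf C(W-W_0)W_0^{-1}$. Then $|Y|\le3M^{-15}$ and
\[
W^\top\mathsf CW-W_0^\top\mathsf CW_0=W_0^\top\big(Y+Y^\top+Y^\top\mathsf C^{-1}Y\big)W_0 .
\]
By (E4), the set of these $Y$ has volume at least $M^{-cM^2}e^{-\kappa_{L-1}M^2}$. Their antisymmetric parts lie in a unit ball. By Fubini's theorem, some slice with fixed antisymmetric part has $\bar n$-dimensional volume at least one sixth of that bound.

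On this slice, $Y\mapsto Y+Y^\top$ doubles distances, while $Y\mapsto Y^\top\mathsf C^{-1}Y$ has Lipschitz constant at most $6M^{-9}\le1$. Their sum does not decrease distances, and so does not decrease volume. Finally, congruence by $W_0$ multiplies volume by $|\det W_0|^{M+1}\ge M^{-5M(M+1)}$. Therefore
\begin{equation}\label{eq:Q}
(\vol\mathcal Q)^{1/\bar n}\ge M^{-c}e^{-2\kappa_{L-1}} .
\end{equation}

\paragraph{Step 6: duality}
Let $u\in U_{L-2}$. Fix $e$ and $W'_2,\dots,W'_{L-2}$ that produce $u$. Apply \eqref{eq:hess} once with $W\in\W'$ and once with $W_0$, and subtract. This gives
\[
|u^\top Qu|\le\eta':=2\eta+9^LM^{-M}\qquad\text{for all }Q\in\mathcal Q .
\]
Summing over the columns of $F\in\mathcal F$ shows that $|\langle Q,\Sigma\rangle|\le M\eta'$ for all $Q\in\mathcal Q$ and $\Sigma\in\mathcal P$. So $\mathcal Q$ lies in $M\eta'$ times the polar of $\conv(\mathcal P\cup-\mathcal P)$. The Blaschke--Santal\'o inequality gives $\vol\mathcal P\cdot\vol\mathcal Q\le36(M\eta')^{\bar n}$. By \eqref{eq:P} and \eqref{eq:Q},
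\[
\eta'\ge M^{-c}\varrho^2e^{-2\kappa_{L-2}-2\kappa_{L-1}} .
\]
By \eqref{eq:kappa} and \eqref{eq:varrho}, the right side is at least $M^{-c}R^2$ after $C_\delta$ is enlarged. Since $R\ge1$ and $L\le M$, the term $9^LM^{-M}$ is at most half of this bound. Hence $\eta\ge M^{-c}R^2$, with a larger $c$. \qed

\subsection{The proof of Theorem \ref{thm:main}}
Let $Z\subset\Z$ be a $\Lambda^{-4}$-net with at most $(3\Lambda^5)^{n_0}$ points. Cover the ball of radius $\Lambda$ in $\R^{n_l}$ by at most $(3\Lambda^5)^{n_l}$ balls of radius $\Lambda^{-4}$. Let $\hat m_l(\theta_l,\zeta)$ be the index of the first ball containing $m_l(\theta_l,\zeta)$, or $1$ if there is none. Theorem \ref{thm:swap} applies with $\I=6n\log\Lambda$, and we work on its event.

Choose $C_\delta$ in \eqref{eq:tk} so that $t_k=\Cs^{1/4}M^{c_0}/R$. If $t_k>1$, then \eqref{eq:main} is empty. Otherwise $R\ge1$. Given $z$ and the subspace, choose $\zeta\in Z$ within $\Lambda^{-4}$ of $z$, and take $e$ and $\theta'$ from Theorem \ref{thm:swap}. Then
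\[
|m_l(\theta_l,z)-m_l(\theta'_l,z)|\le2\Lambda^{-3}+2\Lambda^{-4}\le4\Lambda^{-3}.
\]
For $|s|\le1$, the parameters $\theta+sE_e$ and $\theta'+sE_e$ lie in $\Theta$ and share their first and last layers. By \eqref{eq:sep} and consistency,
\[
\Js(\theta+sE_e,z;y)^{1/2}\ge\Js(\theta'+sE_e,z;y)^{1/2}-4L\Lambda^{-2}\ge\Cs^{-1/2}|\Phi(\theta'+sE_e)-y|-1 .
\]
Apply \eqref{eq:second} to $\theta'$. For a large enough $c_0$ and for $t\ge t_k$, the maximum of the right side over $s\in\{0,\pm t\}$ is at least
\[
\tfrac12\Cs^{-1/2}M^{-c}R^2t^2-1\ \ge\ 4(t/t_k)^2-1\ \ge\ 3(t/t_k)^2 .
\]
This proves \eqref{eq:main}. The bound on $t^*$ follows from $|E_e|\le3$. \qed

\subsection{The proof of Corollaries \ref{cor:memory} and \ref{cor:frozen}}
For Corollary \ref{cor:memory}, take $\delta=\frac14\log(2g)$ and $\kappa=\delta/C_\delta$. If $n\log\Lambda<\kappa LM^2$, then $t_M\le M^{c_0+a/4}(2g)^{-L/2}$. For large $C$, this gives $t^*\le3t_M<M^{-a}$ with probability above $1/2$, a contradiction.

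For Corollary \ref{cor:frozen}, write $f(e)=f(0)+\ell\cdot e+e^\top Pe$ with $P$ symmetric. Since $f\ge0$, we have $P\succeq0$ and $|\ell\cdot e|\le2(f(0)\,e^\top Pe)^{1/2}$. Hence $f(e)^{1/2}\le1+(e^\top Pe)^{1/2}$.

Apply \eqref{eq:main} with $t=t_k$ to the span of the eigenvectors for the $k$ smallest eigenvalues $\lambda_1\le\dots\le\lambda_k$ of $P$. This gives $3\le1+t_k\lambda_k^{1/2}$, so $\lambda_k\ge4/t_k^2$. The claims on $\nabla^2f=2P$ and on the learning rate follow.

Finally, if $f(e)\le1$, then $0\le f(e/2)=\frac12(f(0)+f(e))-\frac14e^\top Pe$. So $e^\top Pe\le4$, which gives the last claim. \qed

\section{The proofs of the results in Section \ref{sec:upper}}\label{app:upper}
\subsection{The proof of Theorem \ref{thm:cons}}
At the exact triples, $B_1=B_2=0$ and both losses equal $\J$. For the other inequality in \eqref{eq:cons}, it suffices to prove that $|\Phi-\hat\Phi|\le B_1$ always, and that $|\Phi-\hat\Phi|\le B_2$ when $\nu<1$.

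Let $\alpha_l,\beta_l,\gamma_l$ be the norms of the three components of $X_l^*-X_l$. For $l=1$, each is at most $\rho_1$. Also $|\Phi-\hat\Phi|\le\chi\max\{\alpha_L,\beta_L,\gamma_L\}$.

\paragraph{The bound $B_1$}
All derivatives of $\sigma$ are bounded by $1$, and $\|A\|=1$. Hence
\begin{align*}
\alpha_l&\le\|W_l\|\alpha_{l-1}+\rho_l,\qquad \beta_l\le\|W_l\|(\beta_{l-1}+p\alpha_{l-1})+\rho_l,\\
\gamma_l&\le\|W_l\|\big(\gamma_{l-1}+2p^2\alpha_{l-1}+2p\beta_{l-1}+\beta_{l-1}^2\big)+\rho_l .
\end{align*}
Multiply by $\tau_l$, and use $\tau_l\|W_l\|\le\tau_{l-1}$ and $\tau_l\ge1$. Summing gives in turn
\[
\tau_l\alpha_l\le\varepsilon_\tau,\qquad \tau_l\beta_l\le2Lp\,\varepsilon_\tau,\qquad \gamma_L\le\varepsilon_\tau+L\big(2p^2\varepsilon_\tau+4Lp^2\varepsilon_\tau+4L^2p^2\varepsilon_\tau^2\big).
\]
Thus $|\Phi-\hat\Phi|\le B_1$.

\paragraph{The bound $B_2$}
Suppose that $\nu<1$. Then $2^{14}L^2\bar p^{\,7}\varepsilon<1$, and $\|S_lW_lD_{l-1}S_{l-1}^{-1}\|\le1+2/L$ for all $l\ge2$. Evaluate $T_{l,j}$ at the auxiliary pre-activations. Since $S_l\succeq I$,
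\[
\|T_{l,j}\|\le\|S_l^{-1}\|\,(1+2/L)^L\,\|S_j\|\le8\bar p .
\]
Write $\sigma[X_j^*]-\sigma[X_j]=D_j(X_j^*-X_j)+N_j$. The three components of $N_j$ have norms at most
\[
\alpha_j^2,\qquad \alpha_j(\bar p+\beta_j),\qquad \alpha_j(\bar p+\gamma_j+\bar p^{\,2})+\beta_j(2\bar p+\beta_j).
\]
Unrolling the recursion gives $X_l^*-X_l=\sum_{j\le l}T_{l,j}(W_jN_{j-1}+r_j)$, where $N_0=0$ and $|r_j|=\rho_j$. We claim that
\[
\alpha_l\le16\bar p\,\varepsilon,\qquad \beta_l\le2^9L\bar p^{\,4}\varepsilon,\qquad \gamma_l\le2^{14}L^2\bar p^{\,7}\varepsilon .
\]
All three bounds are below $1$. If they hold for the layers before $l$, then
\begin{align*}
\alpha_l&\le8\bar p\,\varepsilon+8L\bar p^{\,2}(16\bar p\,\varepsilon)^2\le16\bar p\,\varepsilon,\\
\beta_l&\le8\bar p\,\varepsilon+8L\bar p^{\,2}\cdot32\bar p^{\,2}\varepsilon\le2^9L\bar p^{\,4}\varepsilon,\\
\gamma_l&\le8\bar p\,\varepsilon+8L\bar p^{\,2}\big(48\bar p^{\,3}+1536L\bar p^{\,5}\big)\varepsilon\le2^{14}L^2\bar p^{\,7}\varepsilon .
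\end{align*}
The claim follows by induction, and it gives $|\Phi-\hat\Phi|\le B_2$.

\paragraph{The size}
Let $m_l$ consist of $\rho_l$, $\|W_l\|$ and, for the second model, $\|S_lW_lD_{l-1}S_{l-1}^{-1}\|$. On $\Theta\times\Z$ these numbers are bounded and Lipschitz in $z$, with constants polynomial in $M$. The quantities $B_1$, $B_2$ and $\nu$ are built from them by sums, maxima and products. Each product has $O(L)$ factors bounded by $4$ and a bounded number of factors polynomial in $M$. So \eqref{eq:sep} holds with $\Lambda=4^{O(L)}M^{O(1)}$. Counting the entries of $z$ gives the stated values of $n$. \qed

\subsection{The proof of Theorem \ref{thm:upper}}
For (i), take the exact triples and $S_j=\big(\sum_{l\ge j}T_{l,j}^\top T_{l,j}\big)^{1/2}$. Then $I\preceq S_j\preceq\sqrt L\,\Gamma I$, and
\[
S_{l-1}^2=I+D_{l-1}W_l^\top S_l^2W_lD_{l-1}.
\]
Hence $\|S_lW_lD_{l-1}S_{l-1}^{-1}\|\le1$.

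Now replace $\theta$ by $\theta+\Delta$, with $|\Delta|\le1$ and $z$ fixed. This norm increases by at most $\sqrt L\,\Gamma|\Delta|$, and $\bar p\le cL\Gamma$. Since $|\sigma[X]|\le|X|+|X|^2$, we have $\rho_l\le4p^2|\Delta|$. So for $|\Delta|\le(L\Gamma)^{-c_1}$ and a large enough $c_1$, we get $\nu=0$ and $B_2^2\le\chi^2(L\Gamma)^{c_1}|\Delta|^2$. The readout is still $\hat\Phi=\Phi(\theta)$, which proves (i).

For (ii), note that $W_l$ is independent of $D_{l-1}T_{l-1,j}$, that $\|D_{l-1}\|\le1$, and that $g\le1$. Hence $\mathbb E|T_{l,j}|^2\le\mathbb E|T_{l-1,j}|^2\le\dots\le M$. By Markov's inequality, all $\|T_{l,j}\|$ are at most $M^2$ except with probability $1/M$. Assume also (E1), and that $\|W_l\|\le2ge^{\delta/2}$ for all $l$.

The exact triples satisfy $|a_l|\le3\sqrt M+2$, $G_l=T_{l,1}W_1$ and
\[
|q_l|\le\sum_{j<l}\|T_{l,j+1}\|\,\|W_{j+1}\|\,|G_j|^2 .
\]
So $\Gamma\le M^c$ and $|z|\le M^c$. For $|\Delta|\le M^{-c}/\tau$, the perturbed matrices have norms at most $2ge^\delta$. Hence $\tau_l\le\tau$, and $\varepsilon_\tau\le4Lp^2\tau|\Delta|\le1$. Substituting into \eqref{eq:J1} completes the proof. \qed

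\end{document}
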